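\documentclass[pre,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lU}{\mathsf{U}}
\newcommand{\lC}{\mathsf{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{Entropic reduction of the thermal gap in the random vertex cover problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The energy of a vertex cover is an integer, and on a fixed graph the mean
energy approaches its minimum as $e^{-1/T}$ when the temperature $T$ tends to
zero. In this paper the corresponding law is determined for Erd\H{o}s--R\'enyi
graphs of mean degree $c<e$, with the limit of infinite size taken first. We
prove that (1) for $c\le c_*=1.3459\ldots$ the excess energy density is
asymptotic to $A\,e^{-1/T}$, and (2) for $c_*<c<e$ it is asymptotic to
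$A\,T^{5/2}e^{-\Delta/T}$, where the gap $\Delta(c)$ decreases continuously
from $1$ to $0$. The threshold $c_*$ solves an elementary equation, while
$\Delta$ and $A$ are expressed through the zero-temperature residue fields.
The gap closes linearly at $c=e$, and at this point the excess energy decays
more slowly than any exponential in $1/T$.
\end{abstract}

\maketitle

\section{Introduction}

A vertex cover of a graph is a set of vertices that meets every edge. Finding
a smallest one is NP-hard, but the problem is easy on Erd\H{o}s--R\'enyi (ER)
random graphs of mean degree $c\le e$, where leaf removal gives the
ground-state energy density \cite{KS81,BG01}. Weigt and Hartmann \cite{WH01}
described this phase by the replica method. They split the local field of a
vertex into an integer part and a residue of order $T$, and obtained the
ground-state entropy from the residues (see also Refs.~\cite{ZZ09,DH23}).
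Their equation for the residues is the one that governs random 2-SAT
\cite{MZ96}, which was treated rigorously by Achlioptas {\it et al.}
\cite{A20}. At finite temperature, Dani, Hayes and Moore \cite{DHM15} proved
decay of correlations on the Poisson tree for all fugacities when $c\le1.179$.

Zhang, Zeng and Zhou \cite{ZZZ09} compared the finite-temperature
replica-symmetric (RS) cavity solution with its zero-temperature limit. They
observed numerically that the residue fields stay finite for $c<e$ and diverge
for $c>e$. Their comparison raises a question that does not seem to have been
studied: \emph{how fast is the zero-temperature limit reached?} The energy
levels have spacing one, so the obvious answer is an expansion in powers of
$e^{-1/T}$.

We show that this answer is wrong, already at first order, as soon as $c$
exceeds $c_*=1.3459\ldots$. The mechanism is entropic. Covering a vertex that
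belongs to no minimum cover costs one unit of energy, but it releases a random
entropy $\xi$, which is a residue field. For $c>c_*$ the mean of $e^{\xi}$ is
infinite. The energy is then controlled by the rare vertices with
$\xi\approx1/T$, and the thermal gap equals the tail exponent of $\xi$. The easy
phase thus contains a second threshold. It differs from the percolation point
$c=1$ of the graph and from the percolation point $c\approx1.43$ of the
unfrozen vertices \cite{WH01}. The divergence seen in Ref.~\cite{ZZZ09} sets in
exactly where this gap closes.

The closest analogue known to us is the Derrida--Hilhorst singularity of the
random-field Ising chain \cite{DH83}, proved by Genovese, Giacomin and
Greenblatt \cite{GGG17}. Like those authors, we construct an approximate fixed
point and control its error by a contraction. Our fixed-point equation is
nonlinear, however, and its singularity is a branch point instead of a pole.
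The entropy of excitations also modifies the low-temperature specific heat of
the planar $\pm J$ spin glass \cite{THM11}.

Section~\ref{sec:def} fixes the notation and states the results.
Section~\ref{sec:res} treats the residue fields and Sec.~\ref{sec:cav} the
cavity solution at low temperatures. Section~\ref{sec:con} lists what remains
open. Two appendices contain an asymptotic calculation and the case $c=e$.

\section{Definitions}
\label{sec:def}

The ER graph has $N$ vertices, and each pair is joined independently with
probability $c/N$. The energy $E$ of a vertex cover is its cardinality, and its
Gibbs weight is $e^{-\beta E}$ with $\beta=1/T$. We write $\langle\cdot\rangle$
for the Gibbs average and put $\bar e_N(\beta)=\E\langle E\rangle/N$. Define $W$
and $a$ by
\begin{equation}
 We^{W}=c,\qquad a=W^2 ,
\end{equation}
so that $c\le e$ means $a\le1$. We use the following result of Karp and Sipser
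\cite{KS81} (see also Ref.~\cite{BG01}). For $c\le e$, leaf removal leaves $o(N)$
non-isolated vertices, and a minimum vertex cover and a maximum matching both
have mean size $\bar e_0N+o(N)$, where
\begin{equation}
 \bar e_0=1-\frac{2W+W^2}{2c}.
\end{equation}

Let $\phi(t)=\log(1+e^t)$ and $p=\phi'$. These functions satisfy
\begin{equation}\label{eq:phi}
 \phi(t)-\phi(-t)=t,\qquad p(t)+p(-t)=1,\qquad
 \phi(t)\le e^{st}/s\quad(0<s\le1).
\end{equation}
We denote by $\Sigma_a[Y]$ the sum of a Poisson($a$) number of independent copies
of $Y$, and by $\preceq$ the stochastic order. The residue fields of
Refs.~\cite{WH01,ZZZ09} obey
\begin{equation}\label{eq:res}
 \xi\eqd\Sigma_a[\phi(r)],\qquad r=\xi-\xi',
\end{equation}
where $\xi'$ is an independent copy of $\xi$. By Lemma~\ref{lem:res} below, this
equation has exactly one finite solution for $a\le1$. In terms of it we set
\begin{equation}\label{eq:b}
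 M(s)=\E e^{s\xi},\qquad \tau(s)=a\,\E e^{sr},\qquad
 b(s)=\E\bigl[(e^{s\phi(r)}-1)(1-e^{-s\phi(-r)})\bigr],
\end{equation}
\begin{equation}\label{eq:gap}
 \Delta(c)=\max\{s\in[0,1]:\ a\,b(s)\le a-1-\log a\}.
\end{equation}
The function $b$ is continuous and strictly increasing on $[0,1]$. It has
$b(0)=0$ and, because $r$ is symmetric, $b(1)=\E p(r)=1/2$. Hence $\Delta=1$ if
and only if $ae^{-a/2}\le e^{-1}$, that is, if and only if $c\le c_*$, where
\begin{equation}
 W_*^2\,e^{1-W_*^2/2}=1,\qquad W_*=0.6811\ldots,\qquad
 c_*=W_*e^{W_*}=1.3459\ldots .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $0<c<e$. The limit $\bar e(\beta)=\lim_{N\to\infty}\bar e_N(\beta)$ exists
for all sufficiently large $\beta$, and it behaves as follows when
$\beta\to\infty$.

(i) If $c\le c_*$, let $\tau_1\in(0,1]$ solve $\tau_1e^{-\tau_1}=ae^{-a/2}$. Then
\begin{equation}\label{eq:A1}
 \bar e(\beta)-\bar e_0\sim A\,e^{-\beta},\qquad
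 A=e^{-W}\Bigl[e^{\tau_1}\Bigl(1-\frac{\tau_1}{2}\Bigr)
 +\frac W2\,\E\frac1{e^{-\xi}+e^{-\xi'}}\Bigr].
\end{equation}

(ii) If $c_*<c<e$, then $0<\Delta<1$ and
\begin{equation}\label{eq:A2}
 \bar e(\beta)-\bar e_0\sim A\,\beta^{-5/2}e^{-\Delta\beta},\qquad
 A=\sqrt{\frac\pi2}\;\frac{We^{-W}\,b'(\Delta)^{3/2}}{\sin(\pi\Delta)\,M(-\Delta)} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:crit}
(i) The function $\Delta(c)$ is continuous on $(0,e]$ and strictly decreasing
on $[c_*,e]$. With $b_2=\E[\phi(r)\phi(-r)]$ evaluated at $c=e$,
\begin{equation}\label{eq:lin}
 \Delta(c)\sim\frac{e-c}{e\sqrt{2b_2}}\qquad(c\uparrow e).
\end{equation}

(ii) At $c=e$ one has
$\liminf_{N\to\infty}\bar e_N(\beta)-\bar e_0=e^{-o(\beta)}$ as $\beta\to\infty$.
\end{theorem}

Constants in $O(\cdot)$ may depend on $c$.

\section{The residue fields at zero temperature}
\label{sec:res}

\subsection{An identity for the generating function}

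Let $r$ be any real random variable and let $0\le\mathrm{Re}\,s\le1$. Then
$|e^{s\phi(r)}-1|\le|s|e^{r}$ and $|1-e^{-s\phi(-r)}|\le|s|e^{-r}$. So the
integrand of $b(s)$ is bounded by $|s|^2$, whatever the tails of $r$ are. It
follows that $b$ is continuous on this strip and analytic inside it, and that
\begin{equation}\label{eq:b2}
 b(s)/s^2\to b_2=\E[\phi(r)\phi(-r)]>0\qquad(s\to0).
\end{equation}

Suppose now that $r\eqd\Sigma_a[\phi(r)]-\Sigma_a[\phi(-r)]$ with independent
sums, as is the case for a solution of Eq.~(\ref{eq:res}). Then
$\E e^{sr}=\exp\bigl(a\,\E[e^{s\phi(r)}+e^{-s\phi(-r)}-2]\bigr)$. By
Eq.~(\ref{eq:phi}) the exponent equals $a\,b(s)+\tau(s)-a$. Therefore
\begin{equation}\label{eq:key}
 \tau(s)\,e^{-\tau(s)}=z(s)\equiv a\,e^{-a+a\,b(s)}
\end{equation}
at every point of the strip where $\E|e^{sr}|<\infty$. The inequality in
Eq.~(\ref{eq:gap}) says that $z(s)\le1/e$.

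\subsection{Existence and uniqueness}

Differences of laws are taken between independent variables. For $a<1$ the
next lemma is close to the uniqueness results of Ref.~\cite{A20}. We give a
different proof, which includes $a=1$.

\begin{lemma}\label{lem:res}
Equation~(\ref{eq:res}) has a finite solution if and only if $a\le1$. In that
case it is unique, and $\xi\preceq(\log2)Z$, where $Z$ is the total progeny of a
Poisson($a$) branching process. Moreover, if finite non-negative variables
$\xi^-\preceq\xi^+$ satisfy
\begin{equation}\label{eq:pair}
 \xi^+\preceq\Sigma_a[\phi(\xi^+-\xi^-)],\qquad
 \xi^-\succeq\Sigma_a[\phi(\xi^--\xi^+)],
\end{equation}
then both have the law of $\xi$. For $a=1$, $\E\xi=\infty$.
\end{lemma}

\begin{proof}
Let $a\le1$. Start from $\xi_0^+=\infty$ and $\xi_0^-=0$, and iterate
$\xi_{n+1}^\pm=\Sigma_a[\phi(\xi_n^\pm-\xi_n^\mp)]$. By induction, the laws
$\xi_n^+$ decrease, the laws $\xi_n^-$ increase, $\xi_n^-\preceq\xi_n^+$, and every
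pair satisfying Eq.~(\ref{eq:pair}) lies between them. Since
$\xi_{n+1}^+\preceq\Sigma_a[\log2+\xi_n^+]$ and the branching process dies out,
the limits obey $\xi_\infty^-\preceq\xi_\infty^+\preceq(\log2)Z$. They form a fixed
point of the iteration, so Eq.~(\ref{eq:key}) holds for
$r=\xi_\infty^+-\xi_\infty^-$ and $s=ik$ with $k$ real. We must show that the two
limits coincide.

As $k\to0$ we have $\tau(ik)\to a$. Equations~(\ref{eq:b2}) and (\ref{eq:key})
give $\tau(ik)=a+O(k^2)$ if $a<1$, and
\begin{equation}\label{eq:cauchy}
 (1-\tau(ik))^2=2b_2k^2(1+o(1))\qquad\text{if }a=1 .
\end{equation}
In both cases $\E\sin kr=o(k)$. Put $\chi_R(t)=R\arctan(t/R)$. Then
\[
 \E\chi_R(r)=\int_0^\infty\frac{\E\sin kr}{k}\,Re^{-Rk}\,\dd k\to0
 \qquad(R\to\infty),
\]
where Fubini's theorem applies because $\E\log Z<\infty$. Now couple the limits
so that $\xi_\infty^-\le\xi_\infty^+$, and let $\eta$ be an independent copy of
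$\xi_\infty^-$. The function $\chi_R$ is odd and $\chi_R'\uparrow1$, so
\[
 \E\chi_R(r)=\E[\chi_R(\xi_\infty^+-\eta)-\chi_R(\xi_\infty^--\eta)]
 \ \uparrow\ \E[\xi_\infty^+-\xi_\infty^-].
\]
Thus the limits coincide. For $a=1$ the variable $r$ is symmetric, so
$\E|r|<\infty$ would imply $1-\tau(ik)=o(k)$. This contradicts
Eq.~(\ref{eq:cauchy}), and hence $\E\xi=\infty$.

Finally, suppose that a finite solution exists for some $a>1$. For small
$k\ne0$, $\tau(ik)$ is real and lies in $(1,a]$, so that
$\tau e^{-\tau}\ge ae^{-a}$. But $|z(ik)|<ae^{-a}$ by Eq.~(\ref{eq:b2}), which
contradicts Eq.~(\ref{eq:key}).
\end{proof}

\subsection{The tail exponent}

\begin{lemma}\label{lem:tail}
Let $c<e$. Then $\Delta>0$, $M(\Delta)<\infty$ and $\tau(\Delta)\le1$. If
$\Delta<1$, then $\tau(\Delta)=1$ and $M(s)=\infty$ for $s>\Delta$.
\end{lemma}

\begin{proof}
Let $s_0=\sup\{s\le1:M(s)<\infty\}$. It is positive, since $Z$ has an
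exponential moment when $a<1$. On $[0,s_0)$ the function
$\tau(s)=aM(s)M(-s)=a\,\E\cosh sr$ is non-decreasing, while
$\tau e^{-\tau}=z$ is strictly increasing. This forces $\tau<1$ there. By
monotone convergence $\tau(s_0)\le1$. Hence $M(s_0)<\infty$ and $z(s_0)\le1/e$,
so $s_0\le\Delta$.

Suppose that $s_0<\Delta$. Then $z(s_0)<1/e$ and $\tau(s_0)<1$, and
Eq.~(\ref{eq:key}) continues $\tau$ analytically through $s_0$. The same is then
true of $M(s)=\tau(s)/[aM(-s)]$. But the Laplace transform of a positive measure
is singular at its abscissa of convergence (Landau's theorem \cite{W41}). So
$s_0=\Delta$. If $\Delta<1$, then $z(\Delta)=1/e$ and therefore $\tau(\Delta)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(i)]
The solutions of Eq.~(\ref{eq:res}) for $a\le1$ are tight and unique by
Lemma~\ref{lem:res}, so they depend continuously on $a$. Thus $b(s)/s^2$, which is
the mean of a bounded continuous function of $(r,s)$, is jointly continuous for
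$a\in(0,1]$ and $s\in[0,1]$. As $b$ is strictly increasing in $s$, the gap
$\Delta$ is continuous. For $a\uparrow1$, Eq.~(\ref{eq:gap}) gives
$b_2\Delta^2\sim(1-a)^2/2$. Since $1-a\sim(e-c)/e$, this is Eq.~(\ref{eq:lin}).

For the monotonicity, write Eq.~(\ref{eq:res}) as $r\eqd\Sigma_{2a}[\pm\phi(r)]$
with independent fair signs. For $a<1$ the iterates $r_n$ of this map, started
from $r_0=0$, converge weakly to a solution (Theorem~1.1 of Ref.~\cite{A20},
written for log-likelihood ratios), and hence to $r$. Let $a<\hat a<1$, with
solution $\hat r$ and gap $\hat\Delta<1$. We claim that
$\E\psi(r_n)\le\E\psi(\hat r)$ for every convex $\psi\ge0$. For $n=0$ this is
Jensen's inequality. For the induction step, note that
$t\mapsto\psi(u+\phi(t))+\psi(u-\phi(t))$ is convex for each $u$. We may therefore
replace $r_n$ by $\hat r$ in one term of the sum at a time, and then add
Poisson($2\hat a-2a$) further centered terms. Neither operation lowers the mean
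of $\psi$, which proves the claim. Fatou's lemma now gives
$\tau(\hat\Delta)\le a\,\E e^{\hat\Delta\hat r}=a/\hat a<1$. Hence
$\Delta>\hat\Delta$ by Lemma~\ref{lem:tail}.
\end{proof}

\section{The cavity solution at low temperatures}
\label{sec:cav}

\subsection{The cavity equations with extremal boundary conditions}

Consider the Poisson($c$) Galton--Watson tree with root $o$, and let
$\partial v$ be the set of children of $v$. Write $e^{-X_v}$ for the probability
that $v$ is covered when its parent is absent. On a finite tree these variables
satisfy exactly
\begin{equation}
 X_v=\phi\Bigl(\beta-\sum_{j\in\partial v}X_j\Bigr).
\end{equation}
Set $X_v^{-,0}=0$, $X_v^{+,0}=\phi(\beta)$ and
$X_v^{\pm,n+1}=\phi(\beta-\sum_jX_j^{\mp,n})$. These sequences are monotone, and
their limits $X_v^-\le X_v^+$ obey $X_v^\pm=\phi(\beta-\sum_jX_j^\mp)$.

Suppose that the ball of radius $n$ around a vertex of a finite graph is a tree.
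Conditioning on the configuration outside the ball shows that the vertex is
covered with probability between $e^{-X^{+,n}}$ and $e^{-X^{-,n}}$. The ER graph
converges locally to the Poisson tree, so
\begin{equation}\label{eq:sand}
 \E e^{-X_o^+}\le\liminf_N\bar e_N(\beta)\le\limsup_N\bar e_N(\beta)\le\E e^{-X_o^-}.
\end{equation}

\subsection{The zero-temperature limit}

Let $c\le e$. Following Ref.~\cite{KS81}, we label the tree in rounds. A vertex
receives the label $\lU$ (uncovered) once all its children have the label $\lC$,
so that leaves are labelled first. It receives the label $\lC$ (coverable) once
one of its children has the label $\lU$. The probabilities $u=\PP(\lU)$ and
$u'=1-\PP(\lC)$ satisfy $u=e^{-cu'}$ and $u'=e^{-cu}$. The map
$t\mapsto\exp(-ce^{-ct})$ has derivative at most $c/e$, with equality at one
point at most. Hence $u=u'=W/c$, and almost surely every vertex is labelled.

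Call $v$ \emph{free} if it has exactly one $\lU$-child, and denote that child by
$v^*$. The subtrees of the $\lU$-children and of the $\lC$-children of a vertex
form independent Poisson processes. The mean number of $\lU$-children is $W$,
and the mean number of free children is $cWe^{-W}=a$. Let $D_v^\pm$ be the sum of
$X_j^\pm$ over the $\lC$-children $j$ of $v$.

\begin{lemma}\label{lem:lim}
Let $c\le e$. As $\beta\to\infty$, both $D_v^+$ and $D_v^-$ converge in
probability to a variable $\xi_v$ with the law of $\xi$. Moreover, in
probability, $\beta-X_v^\pm\to\xi_v$ if $v$ has label $\lU$,
$X_v^\pm\to\phi(\xi_{v^*}-\xi_v)$ if $v$ is free, and $X_v^\pm\to0$ otherwise.
\end{lemma}

\begin{proof}
Fix the tree and any sequence $\beta\to\infty$. Induction on the rounds shows
that $X_v^\pm=\beta+O(1)$ at $\lU$-vertices and $X_v^\pm=O(1)$ at $\lC$-vertices.
Inserting this in the recursion, we find that $X_v^\pm\to0$ if $v$ has two or
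more $\lU$-children, and that
\[
 \beta-X_v^\pm=D_v^\mp+o(1)\quad(v\text{ labelled }\lU),\qquad
 X_v^\pm=\phi(D_{v^*}^\pm-D_v^\mp)+o(1)\quad(v\text{ free}).
\]
So the finite quantities $\xi_v^+=\limsup D_v^+$ and $\xi_v^-=\liminf D_v^-$
satisfy
\[
 \xi_v^+\le\sum_{j\in\partial v\text{ free}}\phi(\xi_{j^*}^+-\xi_j^-),\qquad
 \xi_v^-\ge\sum_{j\in\partial v\text{ free}}\phi(\xi_{j^*}^--\xi_j^+).
\]
The pair $(\xi_v^+,\xi_v^-)$ depends only on the subtrees of the $\lC$-children
of $v$. Given that $j$ is free, the pairs at $j$ and at $j^*$ are therefore
independent and have their unconditional law. Thus Eq.~(\ref{eq:pair}) holds.
By Lemma~\ref{lem:res}, both $\xi_v^-$ and $\xi_v^+$ have the law of $\xi$. As
$\xi_v^-\le\xi_v^+$, they are equal almost surely. Interleaving two sequences
shows that the limit does not depend on the sequence.
\end{proof}

\subsection{Stability of the low-temperature solution}

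In the rest of this section $c<e$. We consider laws $\nu$ on $[0,\infty)$ with
finite mean. Let $d_1$ be the Wasserstein distance, and let $d_0$ be the distance
defined by test functions that are $1$-Lipschitz and bounded by $1$. Put
$S_\nu=\Sigma_c[X]$, where $X$ has law $\nu$, and let $\mathcal F_\beta\nu$ be the
law of $\phi(\beta-S_\nu)$. The laws $\nu^\pm$ of $X_o^\pm$ satisfy
$\mathcal F_\beta\nu^\pm=\nu^\mp$. Along a segment $\nu_u=\nu+u\sigma$, with
$\sigma=\nu'-\nu$, differentiation of the Poisson series gives
\begin{equation}\label{eq:der}
 \frac{\dd}{\dd u}\E F(S_{\nu_u})=c\int\E F(S_{\nu_u}+y)\,\sigma(\dd y)
\end{equation}
for bounded $F$.

Lemma~\ref{lem:lim} suggests a trial law $\tilde\nu_\beta$. Put
$\zeta=\min(\xi,\beta)$, and take $X=\beta-\zeta$ with probability $W/c$,
$X=\phi(r)$ with probability $W^2/c$, and $X=0$ otherwise. The lemma shows that
$d_0(\nu^\pm,\tilde\nu_\beta)\to0$. Let $\xi_1,\xi_2,\ldots$ be further independent
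copies of $\xi$, and let $\zeta_i=\min(\xi_i,\beta)$. By Eq.~(\ref{eq:res}),
\begin{equation}\label{eq:H}
 c\,\E F(\beta-S_{\tilde\nu_\beta})=\sum_{k\ge0}\frac{W^{k+1}}{k!}\,\E F(H_k),
 \qquad H_k=(1-k)\beta+\zeta_1+\dots+\zeta_k-\xi .
\end{equation}
Equation~(\ref{eq:phi}) and Lemma~\ref{lem:tail} give
\begin{equation}\label{eq:small}
 \E(\xi-\zeta)\le\E\phi(\xi-\beta)=O(e^{-\Delta\beta}),\qquad
 \E\phi(H_k)\le\Delta^{-1}M(\Delta)^k e^{-(k-1)\Delta\beta}.
\end{equation}

\begin{lemma}\label{lem:stab}
For large $\beta$ the laws $\nu^+$ and $\nu^-$ coincide. Their common value
$\nu_\beta$ is Lipschitz in $\beta$ with respect to $d_1$, and
$d_1(\nu_\beta,\tilde\nu_\beta)=O(e^{-\Delta\beta})$.
\end{lemma}

\begin{proof}
Choose $\kappa>0$ and $\rho$ with $W(1+2\kappa)<\rho<1$. Define
\[
 g(y)=\kappa+\E p(\beta-\xi-y),\qquad F(t)=p(t)\,g(\phi(t)),\qquad
 g_\nu(y)=c\,\E F(\beta-S_\nu-y).
\]
The function $g$ is decreasing, with values in $[\kappa,1+\kappa]$. The function
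$F$ is bounded and Lipschitz, uniformly in $\beta$. By Eq.~(\ref{eq:H}), uniformly
in $y\ge0$,
\[
 g_{\tilde\nu_\beta}(y)=W\,\E F(\beta-\xi-y)+W^2\,\E F(r-y)+o(1).
\]
For $y\ge\beta/2$ we use $F\le(1+\kappa)p$. The first term is then at most
$W(1+\kappa)g(y)$, and the second is $o(1)$. For $y\le\beta/2$ we use $F\le g$ in
the first term and $F\le\kappa+p$ in the second. Their sum is at most
\[
 W\bigl[2\kappa+\E p(r+y)+\E p(r-y)\bigr]=W(1+2\kappa),
\]
by the symmetry of $r$. In this range $g(y)\ge1$ for large $\beta$. In both cases
we obtain $g_{\tilde\nu_\beta}\le W(1+2\kappa)g+o(1)$.

By Eq.~(\ref{eq:der}),
$|g_\nu-g_{\tilde\nu_\beta}|=O(d_0(\nu,\tilde\nu_\beta))$ uniformly. So there is
$\delta>0$ such that, for all large $\beta$, the bound $g_\nu\le\rho g$ holds on
$[0,\infty)$ for every $\nu$ in the convex set
$\mathcal H_\beta=\{\nu:d_0(\nu,\tilde\nu_\beta)\le\delta\}$. We take $\beta$ so
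large that also $d_0(\nu^\pm,\tilde\nu_\beta)\le\delta/2$.

Let $d_g(\nu,\nu')$ be the supremum of $\int\psi\,\dd(\nu'-\nu)$ over $C^1$
functions with $|\psi'|\le g$. Then $\kappa d_1\le d_g\le(1+\kappa)d_1$. For such
a $\psi$, the derivative of $y\mapsto c\,\E\psi(\phi(\beta-S_{\nu_u}-y))$ is at
most $g_{\nu_u}(y)$ in absolute value. Integrating Eq.~(\ref{eq:der}) over $u$
gives
\[
 d_g(\mathcal F_\beta\nu,\mathcal F_\beta\nu')\le\rho\,d_g(\nu,\nu')
 \qquad(\nu,\nu'\in\mathcal H_\beta).
\]
Hence $\nu^+=\nu^-$. The triangle inequality then yields
\begin{equation}\label{eq:post}
 d_1(\nu,\nu_\beta)\le\frac{1+\kappa}{\kappa(1-\rho)}\,
 d_1(\nu,\mathcal F_\beta\nu)\qquad(\nu\in\mathcal H_\beta).
\end{equation}

If $|\beta'-\beta|\le\delta/2$, then $\nu_{\beta'}\in\mathcal H_\beta$ and
$d_1(\nu_{\beta'},\mathcal F_\beta\nu_{\beta'})\le|\beta'-\beta|$. This proves the
Lipschitz property. To apply Eq.~(\ref{eq:post}) to $\tilde\nu_\beta$, couple
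$\phi(H_0)$ with $\beta-\zeta$, couple $\phi(H_1)$ with $\phi(\xi_1-\xi)$, and couple
$\phi(H_k)$ with $0$ for $k\ge2$. The differences are at most $\phi(\xi-\beta)$,
$\xi_1-\zeta_1$ and $\phi(H_k)$, respectively. So
$d_1(\tilde\nu_\beta,\mathcal F_\beta\tilde\nu_\beta)=O(e^{-\Delta\beta})$ by
Eq.~(\ref{eq:small}).
\end{proof}

By Eq.~(\ref{eq:sand}), the limit $\bar e(\beta)=1-\E p(\beta-S_{\nu_\beta})$
therefore exists for large $\beta$.

\subsection{The free energy}

The error in Lemma~\ref{lem:stab} is at least as large as the effect we want to
compute. We remove it by using the stationarity of the RS free-energy functional
\begin{equation}
 \mathcal B(\beta,\nu)=\E\phi(\beta-S_\nu)
 +\frac c2\iint L(y,y')\,\nu(\dd y)\nu(\dd y'),\qquad
 L(y,y')=-\log\bigl[1-(1-e^{-y})(1-e^{-y'})\bigr].
\end{equation}
From $L=y+y'-\log(e^y+e^{y'}-1)$ we get
\begin{equation}\label{eq:L}
 0\le\partial_y\partial_{y'}L\le1,\qquad L(y,\phi(h))=\phi(h)-\phi(h-y).
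\end{equation}
For $\sigma=\nu'-\nu$, two independent copies of an optimal coupling show that
\begin{equation}\label{eq:mixed}
 \Bigl|\iint\Lambda(y,y')\,\sigma(\dd y)\sigma(\dd y')\Bigr|
 \le\sup|\partial_y\partial_{y'}\Lambda|\;d_1(\nu,\nu')^2 .
\end{equation}

Now differentiate $\mathcal B$ along a segment starting at $\nu_\beta$, and put
$h=\beta-S_{\nu_\beta}$. Since $\phi(h)$ has law $\nu_\beta$, the first derivative
at $u=0$ is $c\int\E[\phi(h-y)+L(y,\phi(h))]\,\sigma(\dd y)$. It vanishes by
Eq.~(\ref{eq:L}). The second derivative is the double integral in
Eq.~(\ref{eq:mixed}) with $\Lambda=c^2\,\E\phi(\beta-S_{\nu_u}-y-y')+cL$, and the
mixed derivative of this function is at most $c^2/4+c$. Writing
$B(\beta)=\mathcal B(\beta,\nu_\beta)$, we obtain
\[
 \mathcal B(\beta,\nu)=B(\beta)+O\bigl(d_1(\nu,\nu_\beta)^2\bigr).
\]
By Lemma~\ref{lem:stab} this gives
$B(\beta')=\mathcal B(\beta',\nu_\beta)+O(|\beta'-\beta|^2)$, and it also applies to
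$\nu=\tilde\nu_\beta$. Hence
\begin{equation}\label{eq:B}
 B'(\beta)=1-\bar e(\beta),\qquad
 B(\beta)=\mathcal B(\beta,\tilde\nu_\beta)+O(e^{-2\Delta\beta}).
\end{equation}

\begin{lemma}\label{lem:free}
Let $\Phi(\beta)=\int_\beta^\infty(\bar e(\beta')-\bar e_0)\,\dd\beta'$. Then
\begin{equation}\label{eq:Phi}
 \Phi(\beta)=e^{-W}\Bigl[J(\beta)-\frac W2\,\E\log(1-q)\Bigr]+O(e^{-2\Delta\beta}),
\end{equation}
where, with $r$ taken independent of $\xi$,
\begin{equation}\label{eq:J}
 J(\beta)=\E\phi(\xi-\beta)-\frac a2\,\E\phi(\xi+r-\beta),\qquad
 q=\frac{e^{-\beta}}{e^{-\zeta_1}+e^{-\zeta_2}}\le\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda_1(y,y')=\log(e^y+e^{y'})$ and
$\Lambda_2(y,y')=\E\phi(y+y'-\xi-\beta)$. By Eqs.~(\ref{eq:H}) and
(\ref{eq:small}), the vertex part of $c\,\mathcal B(\beta,\tilde\nu_\beta)$ is
\[
 W\beta+W\,\E\phi(\xi-\beta)+W^2\,\E\Lambda_1(\zeta_1,\xi_2)
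 +\frac{W^3}2\,\E\Lambda_2(\zeta_1,\zeta_2)+\mathrm{const}+O(e^{-2\Delta\beta}).
\]
Here ``const'' does not depend on $\beta$, and it is finite because
$\E\xi<\infty$. For the edge part we use Eq.~(\ref{eq:L}) and
$L(\beta-\zeta_1,\beta-\zeta_2)=\beta-\Lambda_1(\zeta_1,\zeta_2)-\log(1-q)$. It equals
\[
 \frac{W^2}2\bigl[\beta-\E\Lambda_1(\zeta_1,\zeta_2)-\E\log(1-q)\bigr]
 -W^3\,\E\Lambda_2(\zeta_1,\xi_2)+\mathrm{const}.
\]
Both $\Lambda_i$ are symmetric and have mixed derivatives bounded by $1/4$. So
Eqs.~(\ref{eq:mixed}) and (\ref{eq:small}) give
\[
 2\,\E\Lambda_i(\zeta_1,\xi_2)-\E\Lambda_i(\zeta_1,\zeta_2)
 =\E\Lambda_i(\xi_1,\xi_2)+O(e^{-2\Delta\beta}).
\]
The mean on the right is a constant for $i=1$, and it is $\E\phi(\xi+r-\beta)$ for
$i=2$. Adding the two parts and using Eq.~(\ref{eq:B}), we see that
$B(\beta)-(1-\bar e_0)\beta$ equals a constant plus the right-hand side of
Eq.~(\ref{eq:Phi}). That right-hand side tends to zero as $\beta\to\infty$. Since
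$B'-(1-\bar e_0)=\bar e_0-\bar e$, the lemma follows.
\end{proof}

\subsection{The mean energy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\bar e$ is non-increasing, so for $t>0$
\[
 \frac{\Phi(\beta)-\Phi(\beta+t)}t\le\bar e(\beta)-\bar e_0
 \le\frac{\Phi(\beta-t)-\Phi(\beta)}t .
\]
If $\Phi$ is asymptotic to a positive multiple of
$\beta^{-m}e^{-\Delta\beta}$, we may let $\beta\to\infty$ and then $t\to0$ to get
$\bar e-\bar e_0\sim\Delta\Phi$. It remains to find the asymptotics of $\Phi$. Note
that $q\le-\log(1-q)\le2q$ and $q\le e^{-\beta+(\xi_1+\xi_2)/2}$.

(i) Here $\Delta=1$. Lemma~\ref{lem:tail} and Eq.~(\ref{eq:key}) give
$\tau(1)=\tau_1$, and Eq.~(\ref{eq:res}) gives
$M(1)=\exp(a\,\E e^r)=e^{\tau_1}$. By dominated convergence,
\[
 e^\beta J(\beta)\to e^{\tau_1}(1-\tau_1/2),\qquad
 -e^\beta\,\E\log(1-q)\to\E\,(e^{-\xi}+e^{-\xi'})^{-1}.
\]
Lemma~\ref{lem:free} now gives Eq.~(\ref{eq:A1}).

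(ii) Put $s=\min(1,2\Delta)>\Delta$. Then
$\E q\le\E q^s\le M(s/2)^2e^{-s\beta}$, so $\Phi=e^{-W}J+O(e^{-s\beta})$. In
Appendix~\ref{app:J} we prove that
\begin{equation}\label{eq:Jas}
 J(\beta)\sim\frac{\pi}{a\Delta\sin(\pi\Delta)M(-\Delta)}\,
 \frac{(a\,b'(\Delta))^{3/2}}{\sqrt{2\pi}}\;\beta^{-5/2}e^{-\Delta\beta}.
\end{equation}
Multiplication by $\Delta e^{-W}$ gives Eq.~(\ref{eq:A2}).
\end{proof}

Equation~(\ref{eq:A1}) can be checked at small $c$, where it gives
$A=1-\frac34c+\frac32c^2-3c^3+\cdots$. A finite component contributes to $A$ the
number of its first excited covers divided by the number of its minimum covers.
For the paths on $1,2,3,4$ vertices and the star on $4$ vertices, these ratios
are $1,\frac12,3,\frac43,3$. The densities of these components are $e^{-c}$,
$\frac c2e^{-2c}$, $\frac{c^2}2e^{-3c}$, $\frac{c^3}2e^{-4c}$ and
$\frac{c^3}6e^{-4c}$. Summing them reproduces all four coefficients.

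\section{Conclusion}
\label{sec:con}

We have obtained the leading low-temperature correction to the energy of the
vertex-cover problem on ER graphs for every $c<e$. The thermal gap equals the
level spacing only up to $c_*=1.3459\ldots$. Beyond this point it is the tail
exponent of the residue fields, and it closes at $c=e$, the last mean degree at
which finite residue fields exist.

At $c=e$ we have shown only that the decay is slower than exponential, and its
true order remains open. So does the behavior for $c>e$. All our results take
$N\to\infty$ first. They suggest that for $c<e$ a graph of finite size freezes
into its minimum covers at $T\sim\Delta(c)/\log N$, but we have not proved this.

\appendix

\section{Calculation of the asymptotics of $J(\beta)$}
\label{app:J}

Let $c_*<c<e$ and $s=\Delta+it$ with $t$ real. We have
$\int_{\mathbb R}e^{s\beta}\phi(y-\beta)\,\dd\beta=\pi e^{sy}/(s\sin\pi s)$ and
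$M(\Delta)<\infty$. So the continuous function $e^{\Delta\beta}J(\beta)$ is
integrable on $\mathbb R$. Using $\tau(s)=aM(s)M(-s)$, we find
\begin{equation}
 \int_{\mathbb R}e^{s\beta}J(\beta)\,\dd\beta=P(s)\,V(s),\qquad
 P(s)=\frac{\pi}{a\,s\sin(\pi s)\,M(-s)},\qquad V=\tau-\frac{\tau^2}2 .
\end{equation}
As a function of $z=\tau e^{-\tau}$, $V$ is the generating function of unrooted
labelled trees. This is the origin of the exponent $5/2$.

The function $1/M(-s)=\exp(a\,\E[1-e^{-s\phi(r)}])$ is analytic and bounded for
$\mathrm{Re}\,s>0$. By Cauchy's estimates, $P$ and its derivatives are
$O(e^{-\pi|t|})$, and the derivatives of $b$ grow at most polynomially in $t$.
Also $|\tau|\le1$. Fourier inversion gives
\begin{equation}\label{eq:inv}
 e^{\Delta\beta}J(\beta)=\frac1{2\pi}\int_{\mathbb R}P(s)V(s)\,e^{-it\beta}\,\dd t .
\end{equation}
We split this integral with a smooth cutoff supported near $t=0$.

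\emph{The part away from $t=0$.} By Eq.~(\ref{eq:res}), $\xi$ and $r$ have atoms
at $0$, hence at $\phi(0)=\log2$, and hence at $\phi(\log2)=\log3$. Since
$\tau(\Delta)=1$, there is $C>0$ with
\[
 \mathrm{Re}\,(1-\tau(s))=a\,\E[e^{\Delta r}(1-\cos tr)]
 \ge C\,[2-\cos(t\log2)-\cos(t\log3)].
\]
This is positive for $t\ne0$. For $t\ge3$ write $t\log2=2\pi m+\epsilon_1$ and
$t\log3=2\pi n+\epsilon_2$, with integers $m,n$ and $|\epsilon_i|\le\pi$. Then
$n\ge1$, so $3^m$ and $2^n$ are different integers, and
\[
 |\epsilon_2\log2-\epsilon_1\log3|=2\pi\,|\log(3^m/2^n)|\ge\pi\,2^{-n}.
\]
Thus $|1-\tau|^{-1}=O(4^n)$. As $(\log2)(\log3)/\pi<1/4$, we conclude that
$|1-\tau(s)|^{-1}=O(e^{|t|/4})$ outside any neighborhood of $t=0$.

Where $\tau\ne1$, Eq.~(\ref{eq:key}) shows that the continuous function $\tau$ is
smooth along the line. Its derivative with respect to $s$, and that of $V$, are
\begin{equation}\label{eq:V}
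 \tau'=\frac{a\,b'\tau}{1-\tau},\qquad V'=a\,b'\tau .
\end{equation}
The first three derivatives of $V$ are therefore bounded by a polynomial times
$e^{3|t|/4}$, and those of $PV$ are integrable. Three integrations by parts show
that this part of Eq.~(\ref{eq:inv}) is $O(\beta^{-3})$.

\emph{The part near $t=0$.} Put $\gamma=a\,b'(\Delta)>0$. Since $z(\Delta)=1/e$,
Eq.~(\ref{eq:key}) reads
\[
 \tau-1-\log\tau=a\,[b(\Delta)-b(s)].
\]
The left side has a double zero at $\tau=1$, and the right side has a simple zero
at $s=\Delta$. So $\tau$ is a convergent power series in $(\Delta-s)^{1/2}$, which
starts as $\tau=1-\sqrt{2\gamma}\,(\Delta-s)^{1/2}+\cdots$. The condition
$\mathrm{Re}\,(1-\tau)\ge0$ selects the principal branch. Integrating
Eq.~(\ref{eq:V}) gives
\[
 V(s)=V_1(s)+(\Delta-s)^{3/2}\,V_2(s),\qquad
 V_2(\Delta)=\tfrac{2\sqrt2}3\,\gamma^{3/2},
\]
with $V_1$ and $V_2$ analytic near $\Delta$. The contribution of $V_1$ decays
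faster than any power of $\beta$. For the other term we use the standard formula
\cite{L58}
\[
 \frac1{2\pi}\int(-it)^{3/2}\,h(t)\,e^{-it\beta}\,\dd t
 =\frac{h(0)+o(1)}{\Gamma(-3/2)}\,\beta^{-5/2}\qquad(\beta\to+\infty),
\]
valid for smooth $h$ of compact support. With $\Gamma(-3/2)=4\sqrt\pi/3$ we obtain
$e^{\Delta\beta}J(\beta)\sim P(\Delta)\gamma^{3/2}(2\pi)^{-1/2}\beta^{-5/2}$, which
is Eq.~(\ref{eq:Jas}).

\section{Absence of a gap at $c=e$}
\label{app:crit}

Here we prove Theorem~\ref{thm:crit}(ii). Now $W=a=1$, and Lemma~\ref{lem:stab}
is not available. We work with the extremal boundary conditions instead.

\emph{A lower bound on the energy.} A \emph{certificate} of $v$ is a finite
subtree rooted at $v$ that contains all children of each of its even-depth
vertices and exactly one child of each of its odd-depth vertices. A vertex has a
certificate if and only if its label is $\lU$. Let $K_v$ be the least number of
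even-depth vertices in a certificate of $v$. Then
$K_v=1+\sum_{j\in\partial v}\min_iK_i$, where $i$ runs over the $\lU$-children of
$j$. We claim that
\begin{equation}\label{eq:low}
 \liminf_N\bar e_N(\beta)-\bar e_0\ge
 \E\bigl[e^{-X_o^+}/K_o\,;\ o\text{ has label }\lU\bigr].
\end{equation}

In a finite graph, let $\mathcal M$ be a uniformly random maximum matching. Let
$u_v$ be the probability that it misses $v$, and let $\pi_v$ be the Gibbs
probability that $v$ is covered. Every cover contains an end of each edge of
$\mathcal M$, so
\[
 \langle E\rangle\ge|\mathcal M|+\sum_v\pi_vu_v .
\]
Suppose that the ball of radius $n$ around $v$ is a tree, and that it contains a
certificate of depth less than $n$ with $K$ even vertices. Starting from $v$,
leave each even vertex along its matching edge, and leave each odd vertex toward
its child in the certificate. This path descends, so it stops at an unmatched
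even vertex. Switching the matching along the path gives a maximum matching that
misses $v$. The original matching can be recovered from the end point of the
path, so $u_v\ge1/K$. Also $\pi_v\ge e^{-X^{+,n}}$. Letting $N\to\infty$ and then
$n\to\infty$ proves Eq.~(\ref{eq:low}).

\emph{Choice of constants.} From now on we condition on $o$ having label $\lU$.
Fix $0<\epsilon<1/2$. Choose $\ell_0$ with $\PP(\xi\le\ell_0)>1-\epsilon$. Since
$\E\xi=\infty$, we can choose $\ell_1$ and then $\ell_2$ so large that
\[
 \PP(\xi_o\le\ell_1,K_o\le\ell_2)>1-\epsilon,\qquad
 \E[\xi_o\mid\xi_o\le\ell_1,K_o\le\ell_2]>\ell_0+3,\qquad
 \PP(\xi_o>2\ell_1,K_o\le\ell_2)>\eta
\]
for some $\eta>0$. We take $\ell_0$ and $\ell_1$ outside the set of atoms of $\xi$.
By Lemma~\ref{lem:lim}, all these inequalities remain true for large $\beta$ when
$\xi$ and $\xi_o$ are replaced by $D_o^+$ or by $D_o^-$.

\emph{Construction of a large residue.} Put
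\[
 G_n(t)=\PP\bigl(D_o^->t,\ K_o\le(n+1)\ell_2\bigr),
\]
so that $G_n(t)\ge\eta$ for $t\le2\ell_1$. Since
$t\le\phi(t)\le\max(t,0)+1$, a free child $j$ of $o$ satisfies
\begin{equation}\label{eq:step}
 X_j^-\ge\beta-X_{j^*}^+-D_j^+\ge\min(D_{j^*}^-,\beta)-1-D_j^+ .
\end{equation}
Let $D'$ and $K'$ be the values of $D_o^-$ and $K_o$ after the subtree of $j$ is
deleted, and put $Y=D'-D_j^+-1$. For $2\ell_1<t<\beta-\ell_0-1$, consider the event
\[
 D'\le\ell_1,\quad K'\le\ell_2,\quad D_j^+\le\ell_0,\qquad
 D_{j^*}^->t-Y,\quad K_{j^*}\le(n+1)\ell_2 .
\]
On this event $t-Y<\beta$, and Eq.~(\ref{eq:step}) gives $X_j^->t-D'>\ell_1$. Hence
$D_o^->t$ and $K_o\le(n+2)\ell_2$, and the events for different $j$ are disjoint.

The free children form a Poisson process of total intensity $a=1$. By the Mecke
formula, the sum over $j$ may be evaluated with $(D',K')$, $D_j^+$ and
$(D_{j^*}^-,K_{j^*})$ independent, the first and the last having the law of
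$(D_o^-,K_o)$. This gives
\begin{equation}\label{eq:walk}
 G_{n+1}(t)\ge(1-\epsilon)^2\,\E\,G_n(t-Y)\qquad(2\ell_1<t<\beta-\ell_0-1),
\end{equation}
where $Y$ is now conditioned on the first three inequalities of the event. Thus
$-\ell_0-1\le Y\le\ell_1$ and $\E Y\ge2$.

Start a random walk with steps $-Y$ at $t_0=(1-\epsilon)\beta$, and let
$n=\lceil\beta\rceil$. By Kolmogorov's inequality, with probability tending to one
the walk falls below $2\ell_1$ within $n$ steps and before reaching
$\beta-\ell_0-1$. Iterating Eq.~(\ref{eq:walk}) therefore gives
$G_n(t_0)\ge\frac12\eta(1-\epsilon)^{2n}$ for large $\beta$. If $D_o^->t_0$, then
$e^{-X_o^+}\ge\frac12e^{-\epsilon\beta}$. Since $\PP(\lU)=1/e$, Eq.~(\ref{eq:low})
yields
\[
 \liminf_N\bar e_N(\beta)-\bar e_0\ge
 \frac{\eta\,(1-\epsilon)^{2n}\,e^{-\epsilon\beta}}{4e\,(n+1)\,\ell_2}.
\]
The left side is at most one and $\epsilon$ is arbitrary, so
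Theorem~\ref{thm:crit}(ii) follows. \qed

\end{document}
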